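# Polynomial-Time Chance-Constrained RL from Trajectory Queries with Hidden Convex Constraints of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In constraint learning from human feedback (CLHF), an annotator marks a whole trajectory as safe or unsafe without saying which constraint was violated. We show that such labels suffice for near-optimal control of an unknown finite MDP, up to arbitrarily small tolerances in the constraint. We assume that the violation is an unknown Lipschitz convex function of $k$ unknown cumulative costs, which covers any number of additive constraints of rank $k$. We also assume that the probability of an "unsafe" label is an unknown increasing function of the violation, with slope bounded above and below. If the learner may choose the trajectories to be labeled, then for every fixed $k$ our algorithm runs in time polynomial in the MDP size, the horizon, the inverse tolerances and the slope parameters. If only executed trajectories are labeled, at most once each, polynomially many episodes still suffice, though without a running time guarantee. The rank must appear in the exponent. Both upper bounds follow from a new inequality for spliced trajectories.

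## 1 Introduction

Safety requirements in reinforcement learning (RL) are usually easier to recognize than to write down, which motivates learning them from people (Scobee and Sastry, 2020; Malik et al., 2021; Dai et al., 2024). Anonymous (n.d.) showed that binary labels on trajectories are the appropriate feedback for chance constraints. That work models the annotator by a maximum of cumulative costs and bounds the error of the fitted model on the collected trajectories.

The ultimate purpose of CLHF, however, is a good policy, and accuracy on collected data does not provide one. There are exponentially many trajectories, and one constraint can mask another on all those seen so far. Anonymous (n.d., Remark 1) leaves active exploration open, observing that count-based methods do not seem to fit a maximum of costs. This paper solves the exploration problem for finite MDPs under two assumptions: the constraints are convex and of fixed rank, and the annotator's response has slope bounded above and below. The number of constraints is unrestricted. The costs, the rule that combines them, the annotator's response curve and the dynamics are all unknown, and no coverage condition is needed.

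Concretely, in Section 3, we show that the rank, convexity and lower slope conditions are each needed. We also show that a useful pessimistic estimate of the constraints can require exponentially many labels, even at rank one.

In Section 4, we prove that optimistic estimates behave differently. If the violation is nearly constant on the trajectories obtained by splicing $O(k)$ substitute segments, then it cannot be much smaller on the original trajectory.

In Section 5, we combine this inequality with automata learning. For fixed rank $k$, this gives a polynomial-time algorithm that chooses trajectories to be labeled and returns a near-optimal, nearly feasible policy.

In Section 6, we prove a polynomial sample bound for fixed rank when only executed trajectories are labeled. Given a strictly feasible baseline policy, both algorithms can obey the chance constraint in every training episode.

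## 2 Background and Notations

We write $[N]=\{1,\dots,N\}$, $\mathbb I(\cdot)$ for the indicator function, and $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$ are absolute. Running times omit a polynomial factor in the bit length of the input.

### 2.1 Chance-Constrained MDPs (C-CMDPs)

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, unknown dynamics $P$, and a known reward function with values in $[-1,1]$. Dynamics, rewards and costs may depend on the time step. The initial state is fixed; a random one is handled by adding a step. Policies may be randomized and history-dependent. We write $v^\pi$ for the return of $\pi$, and $\mathbb P^\pi$ for the law of its trajectory $T$.

A trajectory is a sequence $\tau=e_1\cdots e_H$ of transitions $e_h=(h,s_h,a_h,s_{h+1})$. It is *valid* if it has positive probability under some policy. For $0\le i<j\le H$, we call $\tau_{ij}=e_{i+1}\cdots e_j$ a *segment*.

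**Definition 1 (C-CMDP).** *Given a real-valued violation function $\nu$ on trajectories and $\delta\in(0,1)$, the C-CMDP is the problem*
$$v^\star=\max_\pi v^\pi\quad\text{s.t.}\quad \mathbb P^\pi(\nu(T)>0)\le\delta. \tag{1}$$
*We assume it is feasible, with optimal policy $\pi^\star$. For $\varepsilon,\gamma\in(0,1]$, a policy $\pi$ is an $(\varepsilon,\gamma)$-solution if*
$$v^\pi\ge v^\star-\varepsilon\quad\text{and}\quad\mathbb P^\pi(\nu(T)>\gamma)\le\delta+\varepsilon .$$

**Assumption 1 (Convex constraints of rank $k$).** *There are a map $\phi$ from transitions to the unit ball of $\mathbb R^k$ and a convex 1-Lipschitz function $F:\mathbb R^k\to\mathbb R$ such that*
$$\nu(\tau)=F(z(\tau)),\qquad z(\tau)=\sum_{h=1}^H\phi(e_h).$$

We define $z$ on segments by the same sum.

The model of Anonymous (n.d.) is $\nu(\tau)=\max_{n\in[N]}\sum_h c_n(e_h)$ with $|c_n|\le1$. If $c_1,\dots,c_N$ span a space of dimension $k$, then $\nu/k$ satisfies Assumption 1, however large $N$ is. To see this, choose transitions $e^1,\dots,e^k$ whose cost vectors span a parallelepiped of maximum volume. Cramer's rule gives $c_n(e)=\sum_j a_j(e)c_n(e^j)$ with $|a_j(e)|\le1$. Take $\phi=a/\sqrt k$ and $F(z)=\max_n\sum_j z_jc_n(e^j)/\sqrt k$. Rescaling by $k$ does not change the form of our bounds. Assumption 1 also covers norms, soft maxima and other convex ways of combining costs.

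### 2.2 Constraint Learning from Human Feedback

When shown a valid trajectory $\tau$, the annotator returns $y=1$ ("unsafe") with probability $\rho(\tau)$ and $y=0$ otherwise, independently of the past.

**Assumption 2 (Graded feedback).** *There are constants $0<\kappa\le1\le L$ and a function $g:\mathbb R\to\mathbb R$ such that $\rho(\tau)=g(\nu(\tau))$ for all valid $\tau$, $g(0)=1/2$, and*
$$\kappa(x-x')\le g(x)-g(x')\le L(x-x')\qquad\text{for all }x\ge x'.$$

This is a quantitative form of Assumption 1 of Anonymous (n.d.). The slope bounds matter only on an interval containing $0$ and the attained values of $\nu$, since $g$ can be extended linearly outside it. For a logistic response, $\kappa$ decays exponentially with the length of that interval.

The learner knows $k,\kappa,L$. It does not know $\phi,F,g,P$. We consider two data collection processes.

- **Queried trajectories:** in addition to running episodes, the learner may submit any valid trajectory for labeling, possibly repeatedly. This is the adaptive trajectory generator of Anonymous (n.d., Figure 1). Our algorithm submits only trajectories assembled from transitions it has observed.
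- **Executed trajectories:** the learner runs a policy for an episode and may request one label for the resulting trajectory.

## 3 What Can Be Learned, and When?

Table 1 summarizes our results. "Polynomial" includes the dependence on $1/\varepsilon,1/\gamma,1/\kappa$ and $L$.

**Table 1: Possibility and impossibility results.**

| Task | Cost |
|---|---|
| Solve (1) approximately at fixed rank, queried trajectories | Polynomial time (Theorem 2) |
| Solve (1) approximately at fixed rank, executed trajectories | Polynomially many episodes (Theorem 3) |
| Do so with unbounded rank, non-convex $F$, or saturating $g$ | Exponentially many labels (Proposition 1) |
| Certify most safe trajectories as safe, at rank one | Exponentially many labels (Proposition 2) |

The following two propositions are proven in Appendix A. They hold even with known deterministic dynamics and queried trajectories.

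**Proposition 1.** *Let $\delta=\varepsilon=1/8$ and $\gamma=1/2$. Suppose a learner uses at most $n$ labels and returns an $(\varepsilon,\gamma)$-solution with probability at least $3/4$ on every instance of a class.*

1. *Under Assumptions 1 and 2, with $H=k$, $|\mathcal A|\ge2$ and $\kappa\le1/4$, we have $n\ge|\mathcal A|^k/(32\kappa^2)$.*
2. *If $F$ may be non-convex, then $n\ge2^{H-1}$, even with $k=1$, $|\mathcal A|=2$ and $\kappa=1/4$.*
3. *The bound in item 2 also holds for linear $F$ if $g$ may be constant on $[1,\infty)$.*

**Proposition 2.** *Consider instances with two actions, two additive constraints of rank at most one, and $g(x)=1/2+x/4$. Suppose a learner uses at most $n$ labels and, on every such instance, outputs a set that contains only safe trajectories with probability at least $1-\beta$. Then there is an instance in which all trajectories are safe, but the expected fraction of them in the output is at most $\beta+\sqrt{n/2^H}$.*

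Thus no efficient method can rely on a pessimistic estimate that is valid at every trajectory. We will instead maintain an optimistic estimate, and check safety only under the policy that we intend to return.

## 4 Optimism by Splicing

An optimistic estimate must not overstate the violation of any trajectory. There are exponentially many trajectories, so we need a short certificate of this property.

### 4.1 Spliced Trajectories

**Definition 2 (Splice).** *A system of substitutes for a trajectory $\tau=e_1\cdots e_H$ is a family of segments $(b_{ij})_{0\le i<j\le H}$. Each $b_{ij}$ occupies the same time steps and has the same first and last states as $\tau_{ij}$, and $b_{j-1,j}=e_j$. A splice with $m$ pieces is a trajectory*
$$b_{i_0i_1}b_{i_1i_2}\cdots b_{i_{m-1}i_m},\qquad 0=i_0<\dots<i_m=H .$$

Substitutes of length at least two are otherwise arbitrary. They need not be consistent with one another, and their costs need not resemble those of $\tau$. The splice with $H$ pieces is $\tau$ itself, whereas a splice with few pieces can differ from $\tau$ almost everywhere.

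### 4.2 Theoretical Analysis

The following theorem is proven in Appendix B.

**Theorem 1 (Splicing inequality).** *Let $\nu$ satisfy Assumption 1, and let $\alpha\in(0,1]$ and $\lambda\in\mathbb R$. Fix a trajectory $\tau$ and a system of substitutes for it. If every splice $x$ with at most $16k+1$ pieces satisfies*
$$|\nu(x)-\lambda|\le\Big(\frac{\alpha}{8H^5}\Big)^3,$$
*then $\nu(\tau)\ge\lambda-\alpha$.*

The number of pieces does not depend on $H$ or $\alpha$, and the required precision does not depend on $k$. The conclusion is only a lower bound, as Proposition 2 leads one to expect.

To understand Theorem 1, regard two alternative segments with the same endpoints as a switch. The proof finds $O(k)$ switches on disjoint time intervals. It then sets them so that the available changes of $z$ positively span a subspace, and the resulting splice differs from $\tau$ only within that subspace. No available change increases $F$, so a subgradient at this splice must be orthogonal to the subspace. Convexity then gives the lower bound at $\tau$. The main work is to make each step tolerate errors without increasing the number of switches.

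## 5 Polynomial-Time Algorithm for C-CMDPs

Both of our algorithms use the parameters
$$M=16k+1,\quad \alpha=\frac{\kappa\gamma}{4L},\quad \theta=\frac{\kappa}{11H}\Big(\frac{\alpha}{8H^5}\Big)^3,\quad \xi=\frac{\varepsilon}{16H},\quad \Gamma=\frac{2kHL}{\kappa\gamma}. \tag{2}$$
Note that $11H\theta\le\kappa\gamma/4$ and $1/\theta\le\Gamma^{O(1)}$.

Both begin with standard label-free exploration (Lemma 4). This returns the layered graph $G$ of observed transitions, whose nodes are time–state pairs, and an estimated model $\widehat P$. The model sends insufficiently visited state–action pairs to an absorbing state $\bot$ with zero reward. We write $\widehat{\mathbb P}^\pi$ and $\widehat v^\pi$ for trajectory laws and returns in this model. Every full path in $G$ is a valid trajectory.

To *query* $\tau$ is to average enough labels to obtain an estimate $\widetilde\rho(\tau)$ with error at most $\theta$. Estimates are stored and reused. Algorithm 1 uses them to learn an automaton in the manner of Angluin (1987). Her algorithm requires a teacher who finds errors in the current automaton. Steps 2 and 4 replace this teacher.

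---

**Algorithm 1: Splice and Plan**

Compute $G$ and $\widehat P$. Give each node $X$ of $G$ a set $E_X$ of suffixes starting at $X$, initially empty. Repeat the following round.

1. **Build.** Construct a layered automaton whose states are prefixes, called *representatives*, starting from the empty prefix. In order of layers, consider each representative $q$ and each transition $e$ of $G$ that extends it, ending at a node $X$. If an existing representative $q'$ ending at $X$ satisfies
$$|\widetilde\rho(qeb)-\widetilde\rho(q'b)|\le3\theta\quad\text{for all }b\in E_X,$$
add an arc labeled $e$ from $q$ to one such $q'$. Otherwise, make $qe$ a representative and direct the arc to it.

   Each trajectory $\tau$ in $G$ now has a unique run $q_0,\dots,q_H$. Set $\widehat\rho(\tau)=\widetilde\rho(q_H)$. A queried $\tau$ is a *counterexample* if $|\widetilde\rho(\tau)-\widehat\rho(\tau)|>9H\theta$.

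2. **Splice.** Fix one path between each connected pair of representatives at least two layers apart. Call these paths and all single arcs *pieces*. Query every trajectory whose run is a concatenation of at most $M$ pieces. If one is a counterexample, go to Step 5.

3. **Plan.** Call $\tau$ *flagged* if it lies in $G$ and $\widehat\rho(\tau)>1/2+\kappa\gamma/2$. Compute a policy $\pi$ maximizing $\widehat v^\pi$ subject to $\widehat{\mathbb P}^\pi(T\text{ is flagged})\le\delta+\xi$.

4. **Validate.** Simulate $n_1$ trajectories from $\widehat{\mathbb P}^\pi$ and query those in $G$. If none is a counterexample, **return** $\pi$.

5. **Refine.** Take a counterexample $\tau=e_1\cdots e_H$ with run $q_0,\dots,q_H$. Find $i\in[H]$ such that the possibly empty suffix $b=e_{i+1}\cdots e_H$ satisfies
$$|\widetilde\rho(q_{i-1}e_ib)-\widetilde\rho(q_ib)|>9\theta .$$
Add $b$ to $E_X$, where $X$ is the last node of $q_i$.

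---

The sample sizes and the proof of the next theorem are in Appendix C.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and trajectories can be queried. For any $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm 1 returns an $(\varepsilon,\gamma)$-solution, and its running time and number of labels are at most*
$$(|\mathcal S||\mathcal A|)^{O(k)}\;\Gamma^{O(k^2)}\;\mathrm{poly}\big(1/\varepsilon,\log(2/\beta)\big).$$
*It executes only $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\varepsilon)\log(2/\beta)$ episodes.*

By Proposition 1, the exponent $O(k)$ on $|\mathcal S||\mathcal A|$ is optimal up to a constant factor. The algorithm never estimates a cost function and never attributes a label to a constraint.

**Remark 1.** *The same loop minimizes an unknown function satisfying Assumption 1 over the paths of a layered graph, such as $\{0,1\}^H$, in polynomial time for fixed $k$. Replace Steps 3 and 4 by querying a minimizer $\tau$ of $\widehat\rho$. If $\tau$ is not a counterexample, Lemma 6 gives $\rho(\tau)\le\min\rho+\kappa\gamma/2+10H\theta$, so $\nu(\tau)\le\min\nu+\gamma$.*

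## 6 Learning from Executed Trajectories

In a stochastic environment, a given trajectory may have exponentially small probability under every policy. The queries of Algorithm 1 then cannot be reproduced by acting. We therefore splice policies instead.

Given $\pi_1,\dots,\pi_t$, a *schedule* consists of times $0=i_0<\dots<i_m=H$, with $m\le M$, and indices $t_1,\dots,t_m\in[t]$. To execute it, first run one unlabeled episode of $\pi_{t_l}$ for each $l$, independently. Then run the labeled episode. During steps $i_{l-1}+1,\dots,i_l$, follow $\pi_{t_l}$ as though the first $i_{l-1}$ steps had been those of its unlabeled episode. If that borrowed history ends in a different state from the real one, act arbitrarily during these steps.

Let $\mu_t$ be the law of the labeled trajectory under a uniformly random schedule.

A *hypothesis* $f$ is a triple $(\phi_f,F_f,g_f)$ meeting the conditions on $\phi,F,g$ in Assumptions 1 and 2. It defines $\nu_f$ and $\rho_f=g_f\circ\nu_f$ on all trajectories, and we set $\rho_f=0$ on trajectories that visit $\bot$. Appendix D specifies a finite set $\mathcal F$ of hypotheses, a sample size $n_2$ and a threshold $p_1$.

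---

**Algorithm 2: Splice and Eliminate**

Compute $\widehat P$. Initially all $f\in\mathcal F$ survive. For $t=1,2,\dots$:

1. Choose a surviving $f_t$ and a policy $\pi_t$ that jointly maximize $\widehat v^{\pi_t}$ subject to $\widehat{\mathbb P}^{\pi_t}(\rho_{f_t}(T)>1/2+\theta)\le\delta+\xi$.

2. Draw $n_2$ labeled trajectories $(\tau_i,y_i)$ from $\mu_t$. Eliminate $f$ if, for some $f'\in\mathcal F$ and $\iota\in\{-1,1\}$,
$$\frac1{n_2}\sum_{i}\mathbb I\big(\iota(\rho_f(\tau_i)-\rho_{f'}(\tau_i))>3\theta\big)\,\big(\iota(\rho_f(\tau_i)-y_i)-\theta\big)>\frac{\theta p_1}{4}. \tag{3}$$

3. Take any survivor $f$. If $\widehat{\mathbb P}^{\pi_t}(\rho_f(T)>1/2+\kappa\gamma/2)\le\delta+\varepsilon/2$, **return** $\pi_t$.

---

The following theorem is proven in Appendix D.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. For any $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm 2 returns an $(\varepsilon,\gamma)$-solution after at most*
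$$(|\mathcal S||\mathcal A|/\varepsilon)^{O(k)}\;\Gamma^{O(k^2)}\,\log(2/\beta)$$
*episodes. It labels only executed trajectories, at most once per episode.*

Algorithm 2 enumerates hypotheses, so Theorem 3 bounds only the sample complexity.

Safety during learning follows from an elementary mixing argument, given in Appendix E.

**Corollary 1.** *Suppose, in addition, that the learner knows a policy $\pi_0$ and a number $\Delta>0$ with $\mathbb P^{\pi_0}(\nu(T)>0)\le\delta-\Delta$. Either algorithm can be modified so that:*

1. *in every episode, conditionally on the past, the probability of $\nu(T)>0$ is at most $\delta$, where the probability includes the learner's randomization in that episode;*
2. *with probability at least $1-\beta$, the output satisfies $v^\pi\ge v^\star-\varepsilon$ and $\mathbb P^\pi(\nu(T)>\gamma)\le\delta$.*

*The bounds hold with $\varepsilon\Delta/(3H)$ in place of $\varepsilon$, and the expected number of episodes gains a further factor $1/\Delta$.*

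**Remark 2.** *If no valid trajectory has $0<\nu(\tau)\le\gamma$, the output in Corollary 1 satisfies the constraint in (1) exactly. For a maximum of cumulative costs, this holds when all costs are integer multiples of a common unit larger than $\gamma$.*

## 7 Related Work

**Constrained RL from Human Feedback:** The closest work is Anonymous (n.d.), from which we take the problem and the feedback model. It proves an in-sample estimation bound and a policy gradient formula. Bennett et al. (2023) study binary safety feedback on individual state–action pairs. Liu et al. (2026) and Chen et al. (2026) prove global convergence under expected constraints, the latter with safe exploration, using feedback specific to each constraint. Lu and Yi (2026) give sample bounds for chance-constrained MDPs with known costs, a generative model and a planning oracle. In our setting, all costs are hidden behind one label.

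**RL with Trajectory Feedback:** Efroni et al. (2021) treat additive trajectory scores, and Chatterji et al. (2021) treat a logistic function of one linear score. Jia et al. (2025) transfer error bounds between trajectory distributions for additive functions. Theorem 1 serves a similar purpose for nonlinear functions, in one direction. General bounds based on the eluder dimension (Russo and Van Roy, 2013; Chen et al., 2022) do not give our results, because the family in Proposition 2 already has eluder dimension exponential in $H$. Ren and Xie (2026) study known nonlinear aggregation rules offline. Our lower bounds use the same standard hidden-trajectory construction as their lower bound for all-success objectives.

**Automata and Low-Rank Functions:** Steps 1 and 5 of Algorithm 1 adapt Angluin (1987) and Rivest and Schapire (1993). Gopalan et al. (2012) learn functions of a few halfspaces from queries by viewing them as narrow branching programs, with accuracy measured under a fixed distribution. Gaon and Brafman (2020) and Xu et al. (2021) use automata learning in RL and obtain counterexamples from exploration. Our addition is a polynomial-size test that certifies optimism on every trajectory.

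Approximation schemes for functions of a few *known* linear objectives are classical (Papadimitriou and Yannakakis, 2000; Mittal and Schulz, 2013). For hidden objectives, Filmus et al. (2021) show that exactly maximizing a maximum of three additive functions requires exponentially many value queries. Remark 1 gives a positive counterpart for approximate minimization.

We also use maximum-volume bases (Awerbuch and Kleinberg, 2008), the log-determinant potential (Abbasi-Yadkori et al., 2011), optimistic elimination (Jiang et al., 2017), and tests restricted to regions where two hypotheses disagree (Amortila et al., 2024).

## 8 Conclusion

We showed that, in finite MDPs with graded feedback, convex constraints of fixed rank can be approximately satisfied with near-optimal return at polynomial cost. This holds even though identifying the safe trajectories can require exponentially many labels. The exponents are large, and the algorithms are not intended for direct practical use. Two questions remain open: whether polynomial time is possible with executed trajectories alone, and whether the exponent $O(k^2)$ on $\Gamma$ can be reduced to $O(k)$.

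## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

Anonymous. Foundation of scalable constraint learning from human feedback. Manuscript under review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

A. Bennett, D. Misra, and N. Kallus. Provable safe reinforcement learning with binary feedback. *AISTATS*, 2023.

R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

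N. Chatterji, A. Pacchiano, P. Bartlett, and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*, 2021.

W. Chen, X. Huang, D. Ding, and S. Paternain. Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561, 2026.

X. Chen, H. Zhong, Z. Yang, Z. Wang, and L. Wang. Human-in-the-loop: Provably efficient preference-based reinforcement learning with general function approximation. *ICML*, 2022.

J. Dai et al. Safe RLHF: Safe reinforcement learning from human feedback. *ICLR*, 2024.

Y. Efroni, N. Merlis, and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

Y. Filmus, Y. Kawase, Y. Kobayashi, and Y. Yamaguchi. Tight approximation for unconstrained XOS maximization. *Mathematics of Operations Research*, 2021.

M. Gaon and R. Brafman. Reinforcement learning with non-Markovian rewards. *AAAI*, 2020.

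P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. *COLT*, 2012.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*, 2025.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

Q. Liu, A. Kline, and E. Wei. Policy gradient primal-dual method for safe reinforcement learning from human feedback. arXiv:2604.19024, 2026.

C. Lu and H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

S. Malik, U. Anwar, A. Aghasi, and A. Ahmed. Inverse constrained reinforcement learning. *ICML*, 2021.

S. Mittal and A. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, 2013.

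C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 1993.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

D. Scobee and S. Sastry. Maximum likelihood constraint inference for inverse reinforcement learning. *ICLR*, 2020.

Z. Xu, B. Wu, A. Ojha, D. Neider, and U. Topcu. Active finite reward automaton inference and reinforcement learning using queries and counterexamples. *CD-MAKE*, 2021.

## A Proof of Propositions 1 and 2

All instances have one state and zero reward, so a trajectory is a sequence of actions. There are $K=|\mathcal A|^H$ trajectories, and instances are indexed by a hidden one, $\tau^\star=(a_1^\star,\dots,a_H^\star)$.

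Let $\mathbb Q_{\tau^\star}$ be the law of the interaction in instance $\tau^\star$. Suppose its label distributions differ from those of a reference law $\mathbb Q_0$ only at $\tau^\star$, where the KL divergence of the reference label from the instance label is at most $d$. By the chain rule, $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{\tau^\star})$ is at most $d$ times the expected number of labels requested for $\tau^\star$ under $\mathbb Q_0$. These expectations sum to at most $n$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_{\tau^\star}\mathrm{TV}(\mathbb Q_0,\mathbb Q_{\tau^\star})\le\sqrt{\frac{dn}{2K}}. \tag{4}$$

*Proof of Proposition 1.* For item 1, let $\phi(e_h)$ be the $h$-th unit vector if $a_h\ne a_h^\star$, and zero otherwise. Take $F(z)=\max_jz_j$ and $g(x)=1/2+\kappa x$. Then $\nu(\tau)=\mathbb I(\tau\ne\tau^\star)$.

A solution must generate $\tau^\star$ with probability at least $3/4$, so no policy solves two instances. Let all reference labels have mean $1/2+\kappa$, so that we may take $d=4\kappa^2$. By (4),
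$$\frac34\le\frac1K+\sqrt{\frac{2\kappa^2n}{K}}.$$
Since $K\ge2$, this gives $n\ge K/(32\kappa^2)$.

For items 2 and 3, take $\phi(e_h)=\mathbb I(a_h\ne a_h^\star)\in\mathbb R$. In item 2, use $F(z)=\min(z,1)$ and $g(x)=1/2+x/4$. In item 3, use $F(z)=z$ and $g(x)=1/2+\min(x,1)/4$. In both cases the labels and the solutions are as above, with $\kappa=1/4$ and $K=2^H$. ∎

*Proof of Proposition 2.* Take $c_1(e_h)=1/H-\mathbb I(a_h\ne a_h^\star)$ and $c_2=0$, so that $\nu(\tau)=\mathbb I(\tau=\tau^\star)$. The reference instance has $c_1=c_2=0$, and we may take $d=1$. Under $\mathbb Q_{\tau^\star}$, the output contains $\tau^\star$ with probability at most $\beta$. Averaging over $\tau^\star$ and applying (4) proves the claim for the reference instance. ∎

## B Proof of Theorem 1

Let $R=8H^5/\alpha$. The hypothesis says that $|\nu(x)-\lambda|\le R^{-3}$ for all splices $x$ with at most $16k+1$ pieces.

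We will construct vectors $u_1,\dots,u_H\in\mathbb R^k$ of norm at most $2H$. For a set of indices $J$, define
$$\Lambda_J=R^{-6}\,\mathrm{Id}+\sum_{j\in J}u_ju_j^\top,\qquad \Phi(J)=\frac{\log\det(R^6\Lambda_J)}{\log(1+R^2)}.$$
We say that $J$ *covers* a vector $u$ if $u^\top\Lambda_J^{-1}u\le R^2$. In that case, every superset of $J$ also covers $u$.

**Lemma 1.** *The function $\Phi$ is nondecreasing, with $\Phi(\emptyset)=0$ and $\Phi\le4k$. If $j\notin J$ and $J$ does not cover $u_j$, then $\Phi(J\cup\{j\})\ge\Phi(J)+1$. If $J$ covers $u$, then there are coefficients $|a_j|\le R$ with*
$$\Big\|u-\sum_{j\in J}a_ju_j\Big\|\le R^{-2}.$$

*Proof.* The matrix $\Lambda_J$ increases with $J$. Every eigenvalue of $R^6\Lambda_J$ lies between $1$ and $1+4H^3R^6\le1+R^8\le(1+R^2)^4$. This gives the first claim. The second follows from $\det(\Lambda+uu^\top)=(1+u^\top\Lambda^{-1}u)\det\Lambda$.

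For the third, put $y=\Lambda_J^{-1}u$ and $a_j=\langle u_j,y\rangle$. Then $u=R^{-6}y+\sum_ja_ju_j$, and
$$R^{-6}\|y\|^2+\sum_ja_j^2=u^\top\Lambda_J^{-1}u\le R^2 .$$
Hence $|a_j|\le R$ and $\|R^{-6}y\|\le R^{-2}$. ∎

Call $J$ *self-covering* if $J\setminus\{j\}$ covers $u_j$ for every $j\in J$. The empty set is self-covering, and so is any union of self-covering sets. Thus every set $I$ has a largest self-covering subset, which we denote by $\operatorname{core}(I)$. It grows with $I$.

**Construction.** Let $b_{tt}$ denote the empty segment. Start with $I=\emptyset$ and $t=0$. For $j=1,\dots,H$, define
$$u_j=z(b_{tj})-z(b_{t,j-1})-\phi(e_j).$$
If $\operatorname{core}(I)$ does not cover $u_j$, add $j$ to $I$ and set $t=j$. Otherwise, leave $I$ and $t$ unchanged. Clearly $\|u_j\|\le2H$.

**Lemma 2.** *The final set $I$ has at most $8k$ elements.*

*Proof.* We first show that, for any set $I'$ with core $J$ and any $A$ with $J\subseteq A\subseteq I'$,
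$$\Phi(A)\ge\Phi(J)+|A\setminus J|. \tag{5}$$
If $A\ne J$, then $A$ is not self-covering, so there is $j\in A$ such that $A\setminus\{j\}$ does not cover $u_j$. This $j$ is not in $J$, because $J$ is self-covering. Lemma 1 gives $\Phi(A)\ge\Phi(A\setminus\{j\})+1$, and (5) follows by induction.

Now suppose that adding an index $j$ enlarges the core from $J$ to $J'$. Then $j\in J'$, since otherwise $J'$ would have been contained in the old core. Since $J$ does not cover $u_j$,
$$\Phi(J')\ge\Phi(J\cup\{j\})\ge\Phi(J)+1 .$$
Applying (5) to the old index set with $A=J'\setminus\{j\}$ gives
$$\Phi(J')\ge\Phi(J)+|J'\setminus J|-1 .$$
Adding the two inequalities yields $|J'\setminus J|\le2(\Phi(J')-\Phi(J))$.

Summing over all enlargements, the final core $J$ satisfies $|J|\le2\Phi(J)$. By (5), $|I\setminus J|\le\Phi(I)-\Phi(J)$. Therefore $|I|\le\Phi(I)+\Phi(J)\le8k$. ∎

From now on, $I$ is the final set and $J=\operatorname{core}(I)$. By construction, $J$ covers $u_j$ for every $j\notin I$.

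**Lemma 3.** *There are numbers $(a_j)_{j\in J}$ with $1\le|a_j|\le2H^2R$ and $\|\sum_{j\in J}a_ju_j\|\le2H^2R^{-2}$.*

*Proof.* For each $i\in J$, Lemma 1 gives $a^{(i)}\in\mathbb R^J$ with $a^{(i)}_i=1$, all entries at most $R$ in absolute value, and $\|\sum_ja^{(i)}_ju_j\|\le R^{-2}$.

Let $a=\sum_i\omega_ia^{(i)}$, where the $\omega_i$ are independent and uniform on $[-2H,2H]$. Both upper bounds always hold. Conditionally on the other weights, $a_j$ is uniform on an interval of length $4H$, so $|a_j|<1$ has probability at most $1/(2H)$. Since $|J|\le H$, some outcome has $|a_j|\ge1$ for all $j\in J$. ∎

*Proof of Theorem 1.* Write $I=\{t_1<\dots<t_m\}$ and $t_0=0$. For $\sigma\in\{0,1\}^I$, define a splice $x_\sigma$ as follows. Between times $t_{l-1}$ and $t_l$, use
$$b_{t_{l-1},t_l}\ \text{ if }\sigma_{t_l}=1,\qquad b_{t_{l-1},t_l-1}\,e_{t_l}\ \text{ if }\sigma_{t_l}=0 .$$
After time $t_m$, use $b_{t_mH}$. By Lemma 2, this splice has at most $2m+1\le16k+1$ pieces, so $|\nu(x_\sigma)-\lambda|\le R^{-3}$. Telescoping the definition of $u_j$ within each interval gives
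$$z(x_\sigma)=z(\tau)+\sum_{j\notin I}u_j+\sum_{j\in I}\sigma_ju_j. \tag{6}$$

Take $a$ from Lemma 3. Set $\sigma_j=1$ if $j\in J$ and $a_j<0$, and set $\sigma_j=0$ otherwise. Let $\zeta$ be a subgradient of $F$ at $z(x_\sigma)$. Then $\|\zeta\|\le1$.

For $j\in J$, flipping $\sigma_j$ changes $z(x_\sigma)$ by $\operatorname{sign}(a_j)u_j$ and changes $\nu$ by at most $2R^{-3}$. The subgradient inequality therefore gives
$$d_j:=\operatorname{sign}(a_j)\langle\zeta,u_j\rangle\le2R^{-3}.$$
On the other hand, $\sum_{j\in J}|a_j|d_j=\langle\zeta,\sum_ja_ju_j\rangle\ge-2H^2R^{-2}$. Isolating one term,
$$|a_j|d_j\ge-2H^2R^{-2}-H\cdot2H^2R\cdot2R^{-3}\ge-6H^3R^{-2}.$$
Since $|a_j|\ge1$, we conclude that $|\langle\zeta,u_j\rangle|\le6H^3R^{-2}$ for all $j\in J$.

For $j\notin I$, the vector $u_j$ is covered by $J$. Lemma 1 then gives
$$|\langle\zeta,u_j\rangle|\le HR\cdot6H^3R^{-2}+R^{-2}\le7H^4/R .$$

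Because $\sigma$ vanishes on $I\setminus J$, Equation (6) expresses $z(x_\sigma)-z(\tau)$ as a sum of at most $H$ vectors $u_j$, each with $|\langle\zeta,u_j\rangle|\le7H^4/R$. Hence
$$\nu(\tau)\ge\nu(x_\sigma)+\langle\zeta,z(\tau)-z(x_\sigma)\rangle\ge\lambda-R^{-3}-\frac{7H^5}{R}\ge\lambda-\alpha. \qquad∎$$

## C Proof of Theorem 2

We first handle the dynamics, using the standard argument of Kearns and Singh (2002) and Brafman and Tennenholtz (2002).

**Lemma 4.** *There is a label-free procedure that returns $G$ and $\widehat P$ such that every trajectory of $\widehat P$ avoiding $\bot$ lies in $G$. With probability at least $1-\beta/3$, it uses $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\xi)\log(2/\beta)$ episodes and polynomial time, and every policy $\pi$ satisfies*
$$\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le\xi,\qquad\widehat{\mathbb P}^\pi(T\text{ is not in }G)\le\xi,\qquad|v^\pi-\widehat v^\pi|\le2H\xi .$$

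*Proof.* Call $(h,s,a)$ *known* once it has been visited $n_0$ times, and estimate its next-state distribution from those visits. Send all other triples to $\bot$. For a suitable
$$n_0=O\big(H^2\xi^{-2}(|\mathcal S|+\log(2H|\mathcal S||\mathcal A|/\beta))\big),$$
Hoeffding's inequality and a union bound show that, with probability at least $1-\beta/6$, every such estimate has total variation error at most $\xi/(4H)$.

Let $P'$ equal $P$ on known triples and lead to $\bot$ elsewhere. While the estimates are accurate, the trajectory laws of any policy under $P'$ and $\widehat P$ are within $\xi/4$, by coupling. The distance between its laws under $P$ and $P'$ is at most its probability of using an unknown triple, which is its probability of reaching $\bot$ under $P'$.

Before each episode, maximize the probability of reaching $\bot$ under $\widehat P$ by dynamic programming. If the maximum is at most $\xi/2$, stop. The total variation distance is then at most $\xi/4+(\xi/2+\xi/4)=\xi$, and the other two inequalities follow.

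Otherwise, execute a maximizer. It visits an unknown triple with conditional probability at least $\xi/4$. At most $H|\mathcal S||\mathcal A|n_0$ episodes can do so. By a Chernoff bound, the procedure stops within $O(\xi^{-1}(H|\mathcal S||\mathcal A|n_0+\log(2/\beta)))$ episodes, except with probability $\beta/6$. ∎

For the analysis only, partition $[-H,H]^k$ into $w=\lceil2HML\sqrt k/\theta\rceil^k\le\Gamma^{O(k)}$ *cells* of diameter at most $\theta/(ML)$. Assumptions 1 and 2 give
$$|\rho(\tau)-\rho(\tau')|\le L\|z(\tau)-z(\tau')\|. \tag{7}$$
In particular, replacing a prefix by another with the same last node and the same cell changes $\rho$ by at most $\theta$.

In the next two lemmas, we assume that every query has error at most $\theta$.

**Lemma 5.** *Each automaton has at most $w$ representatives per node. Step 5 is well defined and is executed at most $H|\mathcal S|w^2$ times.*

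*Proof.* Any two representatives at a node have estimates differing by more than $3\theta$ on some common suffix. Their true label probabilities differ by more than $\theta$, so they lie in different cells. This proves the first claim.

For a counterexample $\tau$, consider the trajectories $q_ie_{i+1}\cdots e_H$ for $i=0,\dots,H$. The first is $\tau$, the last is $q_H$, and their estimates differ by more than $9H\theta$. Some consecutive pair therefore differs by more than $9\theta$, as Step 5 requires.

Call a pair of cells *separated at $X$* if there are prefixes $p,p'$ ending at $X$, with $z(p),z(p')$ in the respective cells, and a suffix $b\in E_X$ with $|\rho(pb)-\rho(p'b)|>7\theta$. In that case, any two prefixes ending at $X$ from these cells have true probabilities differing by more than $5\theta$ on $b$. Their estimates differ by more than $3\theta$, so Step 1 cannot merge them.

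The prefixes $q_{i-1}e_i$ and $q_i$ in Step 5 are distinct and were merged in Step 1. Their cells were therefore not separated. After Step 5 they are separated, because $9\theta-2\theta=7\theta$. Separation is permanent, and there are at most $H|\mathcal S|w^2$ choices of a non-initial node and a pair of cells. ∎

**Lemma 6 (Optimism).** *If Step 2 finds no counterexample, then $\widehat\rho(\tau)\le\rho(\tau)+\kappa\gamma/2$ for every trajectory $\tau$ in $G$.*

*Proof.* Let $q_0,\dots,q_H$ be the run of $\tau$. For $j\ge i+2$, let $b_{ij}$ be the segment spelled by the fixed path from $q_i$ to $q_j$, and let $b_{j-1,j}=e_j$. This is a system of substitutes for $\tau$.

Every splice $x$ with at most $M$ pieces was queried in Step 2, and its run ends at $q_H$. Since $x$ is not a counterexample, $|\rho(x)-\rho(q_H)|\le9H\theta+2\theta\le11H\theta$. Assumption 2 and (2) give
$$|\nu(x)-\nu(q_H)|\le\frac{11H\theta}{\kappa}=\Big(\frac{\alpha}{8H^5}\Big)^3 .$$
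By Theorem 1, $\nu(\tau)\ge\nu(q_H)-\alpha$. Therefore
$$\widehat\rho(\tau)\le\rho(q_H)+\theta\le\rho(\tau)+L\alpha+\theta\le\rho(\tau)+\kappa\gamma/2. \qquad∎$$

*Proof of Theorem 2.* **Complexity.** By Lemma 5, there are at most $K_1=H|\mathcal S|w^2+1$ rounds. Set $n_1=\lceil2\varepsilon^{-1}\log(3K_1/\beta)\rceil$.

The number of pieces in Step 2 is at most $V=((H+1)|\mathcal S|w)^2+H|\mathcal S|^2|\mathcal A|w$. That step makes at most
$$(V+1)^M\le(|\mathcal S||\mathcal A|)^{O(k)}\Gamma^{O(k^2)}$$
queries. Steps 1 and 5 take time polynomial in $H,|\mathcal S|,|\mathcal A|,w$.

In Step 3, being flagged depends only on the last state of the automaton. The optimization is thus an MDP with one expected constraint, whose states are the representatives and $\bot$. Its occupancy-measure linear program has polynomial size and yields a policy that is optimal among all history-dependent policies (Altman, 1999). In the real environment, this policy tracks the automaton and acts arbitrarily after leaving $G$.

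Let $Q$ be the resulting bound on the total number of queries, and use $\lceil\theta^{-2}\log(6Q/\beta)\rceil$ labels per query. By Hoeffding's inequality, the first $Q$ queries all have error at most $\theta$, except with probability $\beta/3$. On this event the algorithm makes no further queries. This gives the stated bounds.

**Return.** Assume this event and the conclusion of Lemma 4. Whenever Step 3 is reached, Lemma 6 shows that every flagged $\tau$ has $\rho(\tau)>1/2$, and hence $\nu(\tau)>0$. Thus $\pi^\star$ is feasible in Step 3, and
$$v^\pi\ge\widehat v^\pi-2H\xi\ge\widehat v^{\pi^\star}-2H\xi\ge v^\star-4H\xi\ge v^\star-\varepsilon. \tag{8}$$

**Safety.** Call $\tau$ *missed* if it lies in $G$, is not flagged, and has $\nu(\tau)>\gamma$. If a missed $\tau$ is queried, then
$$\widetilde\rho(\tau)-\widehat\rho(\tau)>\kappa\gamma/2-\theta>9H\theta,$$
so it is a counterexample.

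In a round where $\widehat{\mathbb P}^\pi(T\text{ is missed})>\varepsilon/2$, Step 4 samples no missed trajectory with probability at most $e^{-n_1\varepsilon/2}\le\beta/(3K_1)$. Except with probability $\beta/3$, the returned policy therefore has $\widehat{\mathbb P}^\pi(T\text{ is missed})\le\varepsilon/2$.

A trajectory with $\nu>\gamma$ is flagged, missed, or not in $G$. Bounding these three events under $\widehat{\mathbb P}^\pi$ and then changing measure gives
$$\mathbb P^\pi(\nu(T)>\gamma)\le(\delta+\xi)+\varepsilon/2+\xi+\xi\le\delta+\varepsilon .$$
The total failure probability is at most $\beta$. ∎

## D Proof of Theorem 3

**The hypothesis set.** Since $\rho\in[0,1]$, every valid trajectory has $|\nu|\le1/(2\kappa)$. Hence $|F(0)|\le H+1/\kappa$, and we restrict hypotheses to satisfy the same bound. They then have $|\nu_f|\le2H+1/\kappa$ and $|\rho_f|\le\Gamma^{O(1)}$.

Two hypotheses have predictions within $\theta$ of each other if:

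- their maps $\phi$ differ by at most $\theta/(3HL)$ on each transition;
- their functions $F$ differ by at most $\theta/(3L)$ on $[-H,H]^k$;
- their functions $g$ differ by at most $\theta/3$ on $[-2H-1/\kappa,\,2H+1/\kappa]$.

The functions $F$ and $g$ are Lipschitz. These conditions can therefore be ensured by rounding the coordinates of $\phi$, and the values of $F$ and $g$ on grids, with mesh and precision $\Gamma^{-O(1)}$. Let $\mathcal F$ contain one hypothesis from each nonempty rounding class. Then $\log|\mathcal F|\le|\mathcal S|^2|\mathcal A|\Gamma^{O(k)}$, and some $f^\circ\in\mathcal F$ satisfies $|\rho_{f^\circ}-\rho|\le\theta$ on all valid trajectories.

**Types and parameters.** We use the cells of Appendix C. The *type* of a segment of length one is the transition itself. The type of a longer segment consists of its time interval, its first and last states, and the cell containing its value of $z$. The number of types is at most
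$$W=H|\mathcal S|^2|\mathcal A|+H^2|\mathcal S|^2w .$$
Set
$$K_2=W+1,\qquad U=M(HK_2)^M,\qquad p_0=\frac{\varepsilon}{16W},\qquad p_1=\frac{p_0^M}{2U^2}.$$
The number $U$ bounds both the number of schedules in a round $t\le K_2$ and the number of splices with at most $M$ pieces from a system of substitutes.

The summands in (3) are bounded by $\Gamma^{O(1)}$. By Hoeffding's inequality, we can choose
$$n_2=\big\lceil\Gamma^{O(1)}p_1^{-2}\log(12K_2|\mathcal F|^2/\beta)\big\rceil$$
so that, with probability at least $1-\beta/3$, all averages in (3) during the first $K_2$ rounds are within $\theta p_1/4$ of their conditional means. We assume this event and the conclusion of Lemma 4 throughout.

**Lemma 7.** *During the first $K_2$ rounds, $f^\circ$ is never eliminated. Every $f$ that survives round $t\le K_2$ satisfies $\mu_t(|\rho_f-\rho|>4\theta)\le p_1$.*

*Proof.* For $f=f^\circ$, every average in (3) has nonpositive mean. This gives the first claim.

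For a survivor $f$, take $f'=f^\circ$ and let $D_\iota=\{\iota(\rho_f-\rho_{f^\circ})>3\theta\}$. On $D_\iota$ we have $\iota(\rho_f-\rho)-\theta\ge\theta$. The mean in (3) is therefore at least $\theta\mu_t(D_\iota)$. Since $f$ survives, this mean is at most $\theta p_1/2$. Finally, $\{|\rho_f-\rho|>4\theta\}\subseteq D_1\cup D_{-1}$. ∎

**Lemma 8.** *For every schedule in round $t\le K_2$ and every trajectory $b_1\cdots b_m$ divided at its times,*
$$\mu_t(b_1\cdots b_m)\ge\frac1U\prod_{l=1}^m\mathbb P^{\pi_{t_l}}(T_{i_{l-1}i_l}=b_l).$$
*In particular, $\mathbb P^{\pi_t}\le U\mu_t$.*

*Proof.* The schedule is chosen with probability at least $1/U$. Suppose it has produced $b_1\cdots b_{l-1}$. The history borrowed for piece $l$ is independent of this event and has its law under $\pi_{t_l}$.

If that history ends at the first state of $b_l$, then, by the Markov property, the real continuation has the same law as the continuation of that history under $\pi_{t_l}$. Summing over such histories shows that $b_l$ is produced with conditional probability at least $\mathbb P^{\pi_{t_l}}(T_{i_{l-1}i_l}=b_l)$. Multiplying over $l$ proves the inequality. The last claim is the case $m=1$. ∎

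Call a type *common* in round $t$ if, for some $t'<t$, a trajectory of $\pi_{t'}$ contains a segment of that type with probability at least $p_0$.

**Lemma 9.** *Let $2\le t\le K_2$. If all segments of a valid trajectory $\tau$ have common types in round $t$, then $\rho_{f_t}(\tau)\ge\rho(\tau)-\kappa\gamma/4$.*

*Proof.* For each $i<j$, choose an earlier policy that generates the type of $\tau_{ij}$ with probability at least $p_0$. Draw $b_{ij}$ from the law of $T_{ij}$ under that policy, conditioned on this type. Make these draws independently. They form a system of substitutes for $\tau$.

By Lemma 8, the law of any fixed splice with at most $M$ pieces is bounded by $Up_0^{-M}\mu_{t-1}$. The hypothesis $f_t$ survived round $t-1$. By Lemma 7 and a union bound, the probability that some such splice $x$ has $|\rho_{f_t}(x)-\rho(x)|>4\theta$ is at most $U^2p_0^{-M}p_1=1/2$. Fix an outcome in which none does.

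Each piece of such a splice $x$ has the same type as the corresponding segment of $\tau$. Hence $\|z(x)-z(\tau)\|\le\theta/L$, and (7) gives $|\rho(x)-\rho(\tau)|\le\theta$. Thus $|\rho_{f_t}(x)-\rho(\tau)|\le5\theta$.

The function $g_{f_t}$ is a bijection of $\mathbb R$. With $\lambda=g_{f_t}^{-1}(\rho(\tau))$, we obtain
$$|\nu_{f_t}(x)-\lambda|\le\frac{5\theta}{\kappa}\le\Big(\frac{\alpha}{8H^5}\Big)^3$$
for every splice with at most $M$ pieces. Theorem 1, applied to $\nu_{f_t}$, gives $\nu_{f_t}(\tau)\ge\lambda-\alpha$. Therefore $\rho_{f_t}(\tau)\ge\rho(\tau)-L\alpha=\rho(\tau)-\kappa\gamma/4$. ∎

*Proof of Theorem 3.* **Return.** On valid trajectories, $\rho_{f^\circ}>1/2+\theta$ implies $\nu>0$. The pair $(f^\circ,\pi^\star)$ is thus feasible in Step 1, and (8) holds for every $\pi_t$ with $t\le K_2$.

**Safety.** By Lemmas 7 and 8, the survivor $f$ in Step 3 satisfies
$$\mathbb P^{\pi_t}(|\rho_f-\rho|>4\theta)\le Up_1\le\varepsilon/16. \tag{9}$$
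Outside this event, $\nu>\gamma$ implies $\rho_f>1/2+\kappa\gamma-4\theta>1/2+\kappa\gamma/2$. If the algorithm returns $\pi_t$, then
$$\mathbb P^{\pi_t}(\nu(T)>\gamma)\le\delta+\varepsilon/2+\xi+\varepsilon/16\le\delta+\varepsilon .$$

**Termination.** Call round $t$ *fresh* if $\pi_t$ generates, with probability at least $p_0$, some type that is not yet common. The first round is fresh, and at most $W$ rounds are fresh. We show that the algorithm stops in any round $t\le K_2$ that is not fresh.

In such a round, consider three events under $\mathbb P^{\pi_t}$:

- some segment has a type that is not common, which has probability at most $Wp_0=\varepsilon/16$;
- $\rho_{f_t}>1/2+\theta$, which has probability at most $\delta+2\xi$;
- the event in (9), which has probability at most $\varepsilon/16$.

Outside these events, Lemma 9 gives
$$\rho_f\le\rho+4\theta\le\rho_{f_t}+\frac{\kappa\gamma}{4}+4\theta\le\frac12+\frac{\kappa\gamma}{4}+5\theta\le\frac12+\frac{\kappa\gamma}{2}.$$
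The probability tested in Step 3 is therefore at most $\delta+3\xi+\varepsilon/8\le\delta+\varepsilon/2$, and the algorithm stops.

Hence there are at most $K_2$ rounds, each using at most $(M+1)n_2$ episodes. Since $W\le|\mathcal S|^2|\mathcal A|\Gamma^{O(k)}$ and $M=O(k)$, we have
$$1/p_1\le(|\mathcal S||\mathcal A|/\varepsilon)^{O(k)}\Gamma^{O(k^2)}.$$
Substituting into $K_2(M+1)n_2$ and adding the episodes of Lemma 4 gives the stated bound. ∎

## E Proof of Corollary 1

Run the chosen algorithm with $\varepsilon'=\varepsilon\Delta/(3H)$ in place of $\varepsilon$. Whenever it requests an episode, toss a fresh coin. With probability $\Delta$, execute the requested policy. Otherwise, execute $\pi_0$, discard the episode, and toss again.

Conditionally on the past, each episode has $\nu(T)>0$ with probability at most $\Delta+(\delta-\Delta)=\delta$. The data received by the algorithm have the same law as before, and each request costs $1/\Delta$ episodes in expectation.

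Let $\pi'$ be the resulting $(\varepsilon',\gamma)$-solution. Output the policy that follows $\pi_0$ for the whole episode with probability $\omega=\varepsilon/(3H)$, and follows $\pi'$ otherwise. Its probability of $\nu(T)>\gamma$ is at most
$$(1-\omega)(\delta+\varepsilon')+\omega(\delta-\Delta)\le\delta+\varepsilon'-\omega\Delta=\delta .$$
Its return is at least $v^\star-\varepsilon'-2H\omega\ge v^\star-\varepsilon$. ∎
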